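# How Stationary Must the Model Be? Additive Regret for Model Changes That Preserve $Q^\star$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning when an adversary may replace the MDP $S$ times in $T$ episodes but must keep $Q^\star$ fixed. This interpolates between the $\Phi$-restricted environment in which Liu et al. (2025b) formulate Dig-DEC and the stationary one required by their estimation procedures. Non-stationary reinforcement learning suggests a regret of $\sqrt{ST}$.

We show that under low Bellman rank the minimax regret is $\widetilde\Theta(\sqrt T+S)$. Our algorithm needs neither Bellman completeness nor knowledge of $S$, and it handles adaptive adversaries.

This additive rate is specific to Bellman errors. For general on-policy bilinear classes, the minimax regret is $\widetilde\Theta(S^{1/4}\sqrt T+S)$ against oblivious adversaries and $\widetilde\Theta(\sqrt{ST})$ against adaptive ones.

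## 1 Introduction

Foster et al. (2021) introduced the decision-estimation coefficient (DEC), which reduces decision making to estimation. Its model-free versions (Foster et al., 2023; Liu et al., 2025a; Chen and Rakhlin, 2025) estimate only which *infoset* contains the true model, for example the set of models with a given $Q^\star$.

Liu et al. (2025b) develop this approach into Dig-DEC. Their framework lets the adversary select a new model from the infoset in every round. Both of their estimation theorems, however, assume that the average Bellman errors or the Bellman operator do not change. The learner never estimates the model, yet its guarantee depends on the model staying essentially fixed. We ask: *what does a change of model cost if it leaves $Q^\star$ intact?*

Such changes can be large. They may redistribute transition probabilities in any way that preserves $r+\mathbb E[V^\star(s')]$, and so alter the values of suboptimal policies by a constant.

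Several lines of work treat changing models.

- Non-stationary RL (Wei and Luo, 2021; Feng et al., 2023) allows $Q^\star$ to change too. The optimal rate is then $\sqrt{ST}$.
- Corruption-robust RL (Wei et al., 2022) pays for the total deviation from one model. This can be $\Omega(T)$ after a single change.
- In bandits, Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) pay nothing for changes that preserve the best arm, but their bounds are polynomial in the number of arms.

We determine the dependence on $S$ and $T$, up to logarithmic factors, for two standard classes.

| Class | Oblivious adversary | Adaptive adversary |
|---|---|---|
| $Q$-type Bellman rank | $\sqrt T+S$ | $\sqrt T+S$ |
| On-policy bilinear | $S^{1/4}\sqrt T+S$ | $\sqrt{ST}$ |

- **Bellman rank.** Our main result is regret $\widetilde O(\sqrt{dHT\log|\Phi|}+dH^2S)$ at rank $d$ and horizon $H$, plus a lower-order term (Theorem 4). Thus $\sqrt T$ changes still permit $\sqrt T$ regret, where the general theory gives $T^{3/4}$.
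- **Bilinear classes.** The two rows have the same Dig-DEC bound, but they separate once the model can change. Only the second is sensitive to adaptivity (Theorems 5 and 6).

## 2 Preliminary

An episodic MDP $M$ has $H$ layers and a fixed initial state $s_1$. An episode produces a trajectory $o=(s_1,a_1,r_1,\dots,s_H,a_H,r_H)$ with nonnegative rewards and return $r(o)=\sum_hr_h\le1$. We write $V_M(\pi)=\mathbb E^{\pi,M}[r(o)]$.

### 2.1 $\Phi$-Restricted Learning

The model class is partitioned into a finite collection $\Phi$ of infosets. All models in $\phi\in\Phi$ have the same optimal $Q$-function $f_\phi$, which takes values in $[0,1]$. Let $f_\phi(s)=\max_af_\phi(s,a)$, $f_\phi(s_{H+1})=0$ and $V_\phi=f_\phi(s_1)$. Each $\phi$ comes with a policy $\pi_\phi$ that is greedy for $f_\phi$.

The adversary first fixes $\phi^\star$. In episode $t$ it chooses $M_t\in\phi^\star$. The learner then chooses $\pi_t$ and observes $o_t$. With $V^\star=V_{\phi^\star}$,
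$$\mathrm{Reg}=\sum_{t=1}^T\big(V^\star-V_{M_t}(\pi_t)\big).$$
Every summand is nonnegative. Throughout, $T\ge6$ and $\iota=20\log(2HT|\Phi|)$.

### 2.2 Results in Liu et al. (2025a,b)

Liu et al. (2025a) obtain $\sqrt T$ regret for linear $Q^\star/V^\star$ MDPs with no restriction on $M_t$. For on-policy bilinear classes, Liu et al. (2025b) obtain $T^{2/3}$ under stationarity. They repeat each policy for $T^{1/3}$ episodes and multiply the average errors of the two halves of the batch. Liu et al. (2026) show that repeated samples from one policy also matter for offline learning under low Bellman rank.

## 3 Settings and Assumptions

**Definition 1.** An environment has *$S$ switches* if $M_t\ne M_{t+1}$ for at most $S$ values of $t$. The switch times are not revealed. The adversary is *adaptive* if $M_t$ may depend on the history, and *oblivious* if the sequence is fixed in advance.

For functions $\ell_h(\phi;o)$, define the $\Phi\times\Phi$ matrices
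$$\mathcal E^M_h(\psi,\phi)=\mathbb E^{\pi_\psi,M}[\ell_h(\phi;o)].$$

**Assumption 1** ($Q$-type Bellman rank; Jiang et al., 2017; Jin et al., 2021). With $\ell_h(\phi;o)=f_\phi(s_h,a_h)-r_h-f_\phi(s_{h+1})$, every $\mathcal E_h^M$ has rank at most $d$.

**Assumption 2** (On-policy bilinear class; Du et al., 2021). There are known functions $\ell_h(\phi;o)\in[-1,1]$ such that for every $M$:

1. $\mathcal E_h^M(\psi,\phi)=0$ whenever $M\in\phi$.
2. $|V_\psi-V_M(\pi_\psi)|\le\sum_h|\mathcal E^M_h(\psi,\psi)|$ for every $\psi$.
3. Each $\mathcal E_h^M$ agrees entrywise in absolute value with a matrix $\widetilde{\mathcal E}_h^M$ of rank at most $d$.

Up to the range of $\ell_h$, Assumption 1 is a special case of Assumption 2. It covers, for example, linear MDPs with any finite class of linear value functions. Under both assumptions, the factorizations of different models may be unrelated. We take $1\le d\le|\Phi|$.

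## 4 General Framework

Our framework maintains an upper bound $u$ on $V^\star$ and tests the *slice*
$$\Phi(u,\Delta)=\{\phi:\ u-\Delta\le V_\phi\le u\}.$$
It calls a subroutine $\mathrm{Epoch}(u,\Delta,\rho)$, which plays $N\ge1$ episodes and returns factors $F(\phi)\ge1/2$. Below, $c_1\ge32$ is a sufficiently large absolute constant.

> **Algorithm 1: General framework**
>
> Start with $u=\Delta=1$ and repeat the following *run*.
>
> 1. Give weight $w(\phi)=1$ to each $\phi\in\Phi(u,\Delta)$.
> 2. If $\sum_\phi w(\phi)<T^{-2}$, *reject*: set $u\leftarrow u-\Delta$ and end the run.
> 3. Call $\mathrm{Epoch}(u,\Delta,\rho)$ with $\rho\propto w$, and set $w\leftarrow wF$.
> 4. Let $n$ be the length of the run so far. If $n\ge\iota/\Delta^2$ and $\sum(u-r(o_t))\le2c_1\Delta n$ over the run, *confirm*: halve $\Delta$ and end the run. Otherwise go to step 2.
>
> If $u$ ever becomes negative, play arbitrarily.

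For one call, let $X=\sum_t(u-V_{M_t}(\pi_t))$ be its *shortfall*, and let $\sigma$ be the number of switches between its episodes. In the analysis, the last call runs to completion with $M_t=M_T$ for $t>T$. We write $\mathbb E_\rho$ for the average over $\phi\sim\rho$.

**Definition 2.** The subroutine is *$(B,\beta,\gamma)$-admissible* if the following hold whenever $V^\star\le u\le1$, conditionally on the history before the call:

- (a) $\mathbb E[1/F(\phi^\star)]\le1$ if $\phi^\star$ is in the slice.
- (b) $\mathbb E[X]\le B\,\mathbb E[1-\mathbb E_\rho F]+(c_1\Delta+\beta)\,\mathbb E[N]+\gamma\,\mathbb E[\sigma]$.
- (c) $N\le T$ and $\Delta N\le B$.

Condition (a) protects the true infoset. Condition (b) charges the shortfall to a loss of total weight, to elapsed time, or to switches.

**Theorem 3.** With an admissible subroutine, Algorithm 1 ensures
$$\mathbb E[\mathrm{Reg}]=O\big((B\iota+\sqrt{T\iota})\log T+\beta T+\gamma S\big).$$

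The proof is in Appendix B. The weight update follows Prod (Cesa-Bianchi et al., 2007), and the rejection rule is a test by betting (Shafer, 2021).

## 5 Applications

### 5.1 Low Bellman Rank

For $\phi$ in the slice, define the observable *cost*
$$g(\phi;o)=u-V_\phi+\sum_h\big(f_\phi(s_h)-f_\phi(s_h,a_h)\big)\in[0,H+1].$$
The Bellman residuals telescope to
$$\ell(\phi;o):=\sum_h\ell_h(\phi;o)=\big(u-r(o)\big)-g(\phi;o).\tag{1}$$

The first term is noisy, but it is the same for all infosets. The second depends on $\phi$, but it is nonnegative, so its variance is at most $H+1$ times its mean. Differences between Bellman errors can therefore be learned at a cost independent of $T$.

We use this to learn *signed* stakes $b(\phi)$ with $\mathbb E_\rho b=1$ under which the costs cancel. By (1), the weighted residual $\mathbb E_\rho[b\ell]$ then pays for the shortfall. Cancellation is possible when the costs vary across $\phi$. Low rank forces them to vary, because each $\psi$ assigns almost no cost to its own policy. The stakes must be relearned after a switch, but the evidence already stored in $w$ remains valid.

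Set
$$\kappa=10^4(dH+1),\quad C=\kappa(H+1),\quad Y=\max\Big\{32C,\sqrt{\tfrac{T}{\kappa\iota}}\Big\},\quad\eta=\frac1{300\kappa Y}.$$

> **Algorithm 2: Epoch for low Bellman rank**
>
> Draw $\psi\sim\rho$. Set $x_0\equiv0$ and $y_0=0$. For $t=1,2,\dots$:
>
> 1. Let $A_t=\{\phi:x_{t-1}(\phi)<1\}$ and
> $$b_t=\mathbf 1_{A_t}\Big(\frac1{\rho(A_t)}-2\kappa\big(x_{t-1}-\mathbb E_\rho[x_{t-1}\mid A_t]\big)\Big).$$
> 2. Play $\pi_\psi$ and observe $o_t$. Let $g_t=g(\cdot\,;o_t)$ and $\bar g_t=\mathbb E_\rho[g_t\mid A_t]$.
> 3. Set $x_t=x_{t-1}+\mathbf 1_{A_t}(g_t-\bar g_t)/C$, $\ \Psi_t=\mathbb E_\rho[x_t^2]$, and $y_t=y_{t-1}+u-r(o_t)$.
> 4. Stop if any of the following holds:
>    - (S1) $\Psi_t\ge8/\kappa$;
>    - (S2) $t\ge C/(2\Delta)$;
>    - (S3) $|y_t|\ge Y$ or $t\ge Y^2$;
>    - (S4) $\sum_{i\le t}\bar g_i\ge C$.
>
> Return $F=1-\eta L+40\eta^2U$, where $L(\phi)=\sum_tb_t(\phi)\ell(\phi;o_t)$ and $U(\phi)=\sum_tb_t(\phi)^2$.

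**Theorem 4.** Under Assumption 1, Algorithms 1 and 2 ensure, for every $S$ and every adaptive adversary with $S$ switches,
$$\mathbb E[\mathrm{Reg}]=O\Big(\big(\sqrt{dHT\iota}+d^2H^4\iota\big)\log T+dH^2S\Big).$$

The proof is in Appendix C. The algorithm uses only $d$, $H$, $T$ and the pairs $(f_\phi,\pi_\phi)$. The price of a switch depends on neither $T$ nor $|\Phi|$.

### 5.2 Bilinear Classes

General discrepancy functions need not satisfy (1), and the rates change.

**Theorem 5.** Under Assumption 2, for $1\le S\le T$, there are algorithms with expected regret

1. $\mathrm{poly}(d,H,\iota)\,(S^{1/4}\sqrt T+S)$ against oblivious adversaries, given $S$;
2. $\mathrm{poly}(d,H,\iota)\,\sqrt{ST}$ against adaptive adversaries.

The proof is in Appendix D. The first algorithm estimates squared average errors without bias, as Liu et al. (2025b) do, but at all time scales at once. The second is OLIVE (Jiang et al., 2017) with adaptive sample sizes, an idea used by Dong et al. (2020).

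## 6 Lower Bounds

**Theorem 6.** For $1\le S\le T$, there are instances with $d=1$, $H\le2$ and $|\Phi|\le8T$ on which every learner has worst-case expected regret

1. $\Omega(\sqrt T+S)$ under Assumption 1, against oblivious adversaries;
2. $\Omega(S^{1/4}\sqrt T+S)$ under Assumption 2, against oblivious adversaries;
3. $\Omega(\sqrt{ST}/\log^2T)$ under Assumption 2, against adaptive adversaries.

The proof is in Appendix E. In part 3, the adversary makes a coin look fair even though its bias is always at least $\epsilon$ in magnitude. It changes the bias only $\widetilde O(\epsilon^2T)$ times.

The term $S^{1/4}\sqrt T$ in part 2 holds even for evenly spaced, announced switches. For blocks of length $T^{1/3}$, it equals $T^{2/3}$. So the rate of Liu et al. (2025b) cannot be improved by an analysis that uses stationarity only within their batches.

## 7 Conclusion

Under low Bellman rank, each change of model that preserves $Q^\star$ adds an amount of regret independent of $T$. For general bilinear classes it does not. Our matching bounds concern $S$ and $T$, and we have not determined the optimal dependence on $d$ and $H$. The question remains open for $V$-type rank, Bellman-eluder dimension and coverability.

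## References

- Abbasi-Yadkori, György, Lazić (2023). A new look at dynamic regret for non-stationary stochastic bandits. JMLR.
- Alon (2009). Perturbed identity matrices have high rank: proof and applications. Combinatorics, Probability and Computing.
- Aumann, Maschler (1995). *Repeated Games with Incomplete Information*.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. Machine Learning.
- Chen, Rakhlin (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Dong, Peng, Wang, Zhou (2020). $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT.
- Du, Kakade, Lee, Lovett, Mahajan, Sun, Wang (2021). Bilinear classes: a structural framework for provable generalization in RL. ICML.
- Feng, Yin, Huang, Wang, Yang, Liang (2023). Non-stationary reinforcement learning under general function approximation. ICML.
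- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, Golowich, Qian, Rakhlin, Sekhari (2023). Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
- Liu, Wei, Zimmert (2025a). Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974.
- Liu, Wei, Zimmert (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Liu, Snyder, Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
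- Shafer (2021). Testing by betting. JRSS A.
- Suk, Kpotufe (2022). Tracking most significant arm switches in bandits. COLT.
- Wei, Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT.
- Wei, Dann, Zimmert (2022). A model selection approach for corruption robust reinforcement learning. ALT.

---

## A A Truncated Decoupling Inequality

**Lemma 7.** Let $A\in\mathbb R^{\Phi\times\Phi}$ have rank at most $D$, where $D\ge1$ is an integer. Suppose $|A(\psi,\psi)|\ge1$ for all $\psi\in\mathcal B$. Then for independent $\psi,\phi\sim\rho$,
$$\mathbb E\big[\mathbf 1\{\psi\in\mathcal B\}\min\{1,A(\psi,\phi)^2\}\big]\ge\frac{\rho(\mathcal B)^2}{8D}.$$

*Proof.* Divide each row in $\mathcal B$ by its diagonal entry, which can only decrease the left side. If the claim fails, then $\min\{1,A^2\}$ has mean below $1/(8D)$ when both arguments are drawn from $\rho(\cdot\mid\mathcal B)$.

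Draw $4D$ indices independently from this distribution. Some resulting $4D\times4D$ matrix satisfies $\sum_{i\ne j}\min\{1,A_{ij}^2\}\le2D$. Delete every index whose row contributes at least $1$ to this sum. The remaining principal submatrix has size $m\ge2D$, trace $m$, and squared Frobenius norm less than $2m$. The standard bound $\mathrm{rank}\ge\mathrm{tr}^2/\|\cdot\|_F^2$ (see Alon, 2009) makes its rank exceed $D$, a contradiction. ∎

## B Omitted Details in Section 4

*Proof of Theorem 3.* Let $\mathcal G$ be the event that both of the following hold:

- No run whose slice contains $\phi^\star$ is rejected.
- On every interval of $n$ episodes, $|\sum(r(o_t)-V_{M_t}(\pi_t))|\le\sqrt{n\iota}$.

Within a run, $1/w(\phi^\star)$ is a supermartingale by (a). By Ville's inequality, each run is wrongly rejected with probability at most $T^{-2}$. At most $T$ runs have nonempty slices, and at most $2T$ episodes are played. Together with Azuma's inequality, this gives $\Pr(\mathcal G^c)\le2/T$.

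**Number of runs.** On $\mathcal G$ we always have $u\ge V^\star$, since rejecting a slice that does not contain $\phi^\star$ preserves this inequality. The first slice is all of $\Phi$ and is not rejected.

A confirmation implies
$$nV^\star\ge\sum r(o_t)-\sqrt{n\iota}\ge n\big(u-(2c_1+1)\Delta\big).$$
Hence at most $4c_1+2$ rejections occur before the next confirmation. A confirmation also requires $\iota/\Delta^2\le2T$. So the number $J$ of runs with nonempty slices is $O(\log T)$ on $\mathcal G$, and $\mathbb E[J]=O(\log T)$.

**Potential.** Each call multiplies the total weight by $\mathbb E_\rho F$. Within a run, the total weight starts at no more than $|\Phi|$ and ends at no less than $T^{-2}/2$. Therefore, over one run,
$$\sum(1-\mathbb E_\rho F)\le-\sum\log\mathbb E_\rho F\le\iota.$$
Let $X_{\rm tot}\ge0$ be the total shortfall of the calls made while $u\ge V^\star$. Summing (b) over these calls gives
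$$\mathbb E[X_{\rm tot}]\le B\iota\,\mathbb E[J]+c_1\mathbb E\Big[\sum\Delta N\Big]+2\beta T+\gamma S.\tag{2}$$

**The $\Delta$ term.** Work on $\mathcal G$. Consider a run with shortfall $X_{\rm run}$, and let $n$ be its length before its last call. It was not confirmed at that point. So either $\Delta n\le\sqrt{n\iota}$ or $2c_1\Delta n\le X_{\rm run}+\sqrt{n\iota}$. Using (c) for the last call of each run,
$$c_1\sum\Delta N\le\tfrac12X_{\rm tot}+c_1J(\sqrt{T\iota}+B).$$
Off $\mathcal G$, the left side is at most $2c_1T$. Substitute these bounds in (2) and rearrange. Since $\mathrm{Reg}\le X_{\rm tot}+T\mathbf 1_{\mathcal G^c}$, the theorem follows. ∎

## C Omitted Details in Section 5.1

Fix a call of Algorithm 2 with $V^\star\le u\le1$.

### C.1 Pathwise bounds

**Lemma 8.** The following hold for every sequence of observations:

1. $\sum_t\mathbf 1_{A_t}(\phi)g_t(\phi)\le4C$ for every $\phi$.
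2. $\mathbb E_\rho b_t=1$, $\ \mathbb E_\rho[b_t^2]\le33\kappa$, and $|b_t|\le10\kappa$.
3. $\sum_t\mathbb E_\rho[b_tg_t]\le4C-8C\,\mathbf 1\{\text{S1}\}$.
4. $\eta|L|\le1/2$ and $40\eta^2U\le1/8$. In particular, $F\ge1/2$.

*Proof.* By (S4), $\sum_t\bar g_t\le C+H+1\le2C$. The value $x_t(\phi)$ is frozen once it reaches $1$. Hence the sets $A_t$ decrease and $|x_t|\le2$. Part 1 follows from $\sum_t\mathbf 1_{A_t}g_t\le Cx_N+\sum_t\bar g_t$.

Before stopping, $\rho(A_t^c)\le\Psi_{t-1}<8/\kappa\le1/2$. This gives part 2, using $\mathbb E_\rho[b_t^2]\le2+4\kappa^2\Psi_{t-1}$.

For part 3, expand $\Psi_t-\Psi_{t-1}$ to obtain
$$\begin{aligned}
\mathbb E_\rho[b_tg_t]&=\bar g_t-2\kappa\,\mathbb E_\rho[\mathbf 1_{A_t}x_{t-1}(g_t-\bar g_t)]\\
&=\bar g_t-\kappa C(\Psi_t-\Psi_{t-1})+\frac\kappa C\,\mathbb E_\rho[\mathbf 1_{A_t}(g_t-\bar g_t)^2]\\
&\le2\bar g_t-\kappa C(\Psi_t-\Psi_{t-1}).
\end{aligned}$$
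The last step uses $g_t^2\le(H+1)g_t$. Summing over $t$ proves part 3.

For part 4, part 1 shows that $t\mapsto x_t(\phi)$ has total variation at most $6$. So $\mathbb E_\rho[\mathbf 1_{A_t}x_{t-1}]$ has variation at most $8$. Since $1/\rho(A_t)\in[1,2]$ is monotone, $\mathbb E_\rho[x_{t-1}\mid A_t]$ has variation at most $18$. Thus $b_t(\phi)$ has variation at most $49\kappa$ while $\phi\in A_t$, and it vanishes afterwards. By (1), summation by parts, and $|y_t|\le Y+1$,
$$|L(\phi)|\le59\kappa(Y+1)+10\kappa\cdot4C\le70\kappa Y.$$
Finally, $N\le2Y^2$ gives $U\le200\kappa^2Y^2$. Substituting $\eta$ proves part 4. ∎

### C.2 The true infoset is protected

**Lemma 9.** If $\phi^\star$ is in the slice, then $\mathbb E[1/F(\phi^\star)]\le1$.

*Proof.* Under every $M\in\phi^\star$ and every policy, $\ell(\phi^\star;o)$ has mean zero. To bound its variance, let $e_h=f_{\phi^\star}(s_h)-f_{\phi^\star}(s_h,a_h)\ge0$ and $e=\sum_he_h$.

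Given the trajectory up to $a_h$, the mean of $\sum_{h'\ge h}e_{h'}$ is $f_{\phi^\star}(s_h)$ minus the expected remaining reward, so it is at most $1$. Hence $\mathbb E[e^2]\le2\mathbb E[e]\le2$. Since $\ell(\phi^\star;o)=V^\star-(r+e)$, its variance is at most $\mathbb E[(r+e)^2]\le5$.

The stakes are predictable and $N$ is a bounded stopping time. So at $\phi^\star$ we have $\mathbb E[L]=0$ and $\mathbb E[L^2]\le5\mathbb E[U]$.

Put $q=40\eta^2U\le1/8$. For $z\le1/2$ we have $1/(1-z)\le1+z+2z^2$. Therefore
$$\frac1F\le1+\eta L-q+4\eta^2L^2+4q^2\le1+\eta L+4\eta^2L^2-20\eta^2U.$$
Taking expectations proves the claim. ∎

### C.3 Low rank makes the costs vary

Say that the call *fails* if at its end (S4) holds but neither (S1) nor (S2) does.

**Lemma 10.** $\Pr(\text{fail})\le1/2+\mathbb E[\sigma]$.

*Proof.* Condition on the model $M$ of the first episode, which is chosen before $\psi$ is drawn. Couple the call with one in which $M$ never changes. The two agree when $\sigma=0$. It therefore suffices to bound the failure probability by $1/2$ for a fixed $M$.

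Let $G(\psi,\phi)=\mathbb E^{\pi_\psi,M}[g(\phi;o)]$ and
$$\xi(\phi)=\frac1C\sum_{t\le N}\mathbf 1_{A_t}(\phi)\big(g_t(\phi)-G(\psi,\phi)\big).$$
This is a stopped martingale. By $g_t^2\le(H+1)g_t$ and Lemma 8(1), we have $\mathbb E[\xi(\phi)^2]\le4/\kappa$. So $\mathbb E_\rho[\xi^2]\le16/\kappa$ with probability at least $3/4$.

Suppose this holds and the call fails. Then $\sum_t\bar g_t/C\in[1,1+1/\kappa]$. For $\phi\in A_N$,
$$|NG(\psi,\phi)/C-1|\le|x_N(\phi)|+|\xi(\phi)|+1/\kappa.$$
For $\phi\notin A_N$ we have $x_N(\phi)\ge1$. Since $\Psi_N<8/\kappa$, the integer $n=N$ satisfies
$$n<\frac C{2\Delta},\qquad\mathbb E_{\phi\sim\rho}\min\Big\{1,\Big(1-\frac{nG(\psi,\phi)}C\Big)^2\Big\}\le\frac{75}\kappa.\tag{3}$$

Let $\mathcal B$ be the set of $\psi$ in the slice for which some integer $n=n_\psi$ satisfies (3). Define $A(\psi,\phi)=2(1-n_\psi G(\psi,\phi)/C)$ for $\psi\in\mathcal B$, and set the other rows to zero. By (1),
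$$G(\psi,\phi)=u-V_M(\pi_\psi)-\sum_h\mathcal E_h^M(\psi,\phi),$$
so $A$ has rank at most $dH+1$. Because $\pi_\psi$ is greedy, $G(\psi,\psi)=u-V_\psi\le\Delta$. Hence $A(\psi,\psi)\ge1$ on $\mathcal B$. Lemma 7 and (3) now give
$$\frac{\rho(\mathcal B)^2}{8(dH+1)}\le\frac{300\,\rho(\mathcal B)}\kappa.$$
Thus $\rho(\mathcal B)\le1/4$, and the failure probability is at most $1/4+1/4$. ∎

### C.4 Proof of Theorem 4

If $T\le1024C^2+1$, the bound is trivial. Otherwise $N\le Y^2+1\le T$. Also $\Delta N\le C/2+1$, and Lemma 9 gives (a). It remains to verify (b).

The increments of $y_t$ lie in $[-1,1]$ and have conditional means $u-V_{M_t}(\pi_t)\ge0$. Hence $\mathbb E[y_N]=\mathbb E[X]$ and $\mathbb E[y_N^2]\le2Y\mathbb E[X]+\mathbb E[N]$. By Markov's inequality,
$$\Pr(\text{S2})\le\frac{2\Delta\mathbb E[N]}C,\qquad\Pr(\text{S3})\le\frac{2\mathbb E[X]}Y+\frac{2\mathbb E[N]}{Y^2}.$$

Lemma 10 gives $\Pr(\text{S1})\ge\frac12-\mathbb E[\sigma]-\Pr(\text{S2})-\Pr(\text{S3})$. By Lemma 8(3) and $Y\ge32C$,
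$$\mathbb E\sum_t\mathbb E_\rho[b_tg_t]\le8C\,\mathbb E[\sigma]+\Big(16\Delta+\frac1{2Y}\Big)\mathbb E[N]+\frac12\mathbb E[X].$$

On the other hand, (1) and $\mathbb E_\rho b_t=1$ imply
$$y_N=\mathbb E_\rho L+\sum_t\mathbb E_\rho[b_tg_t],\qquad\mathbb E_\rho L=\frac{1-\mathbb E_\rho F}\eta+40\eta\,\mathbb E_\rho U.$$
Take expectations, use $\mathbb E_\rho U\le33\kappa N$, and rearrange:
$$\mathbb E[X]\le600\kappa Y\,\mathbb E[1-\mathbb E_\rho F]+\Big(32\Delta+\frac{10}Y\Big)\mathbb E[N]+16C\,\mathbb E[\sigma].$$
Algorithm 2 is therefore $(600\kappa Y,\,10/Y,\,16C)$-admissible. Theorem 3 completes the proof. ∎

## D Omitted Details in Section 5.2

### D.1 Oblivious adversaries

For a large absolute constant $c_0$, set
$$\tau=\Big\lceil\frac T{6S}\Big\rceil,\qquad R=c_0H\iota(\tau T)^{1/4},\qquad\lambda=H+\frac R{c_0\sqrt S},\qquad\tau'=\min\{\tau,\lceil R/\Delta\rceil\}.$$

**The subroutine.** Draw $\psi\sim\rho$ and play $\pi_\psi$ in triples of episodes. The first episode of each triple is a *monitor*. Stop after $\tau'$ triples, or after the triple in which the monitors' sum of $u-r$ reaches $3R$.

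Let $\ell'_{h,i}$ and $\ell''_{h,i}$ be the values of $\ell_h(\phi;\cdot)$ in the other two episodes of triple $i$. For each dyadic interval $I\subseteq[N/3]$, define
$$Z_{h,I}=\Big(\sum_{i\in I}(\ell'_{h,i}+\ell''_{h,i})\Big)^2-\sum_{i\in I}(\ell'_{h,i}-\ell''_{h,i})^2.$$
Put $W=R^{-2}\sum_{h,I}Z_{h,I}$ and $Z=\min\{1,W\}$. Return $F(\phi)=(1-Z/2)(1+N/T)$.

There are at most $\iota$ dyadic scales. So the subtracted terms sum to at most $4H\iota\tau\le R^2/16$.

*Proof of Theorem 5(1).* We verify Definition 2. In Steps 1 and 2, condition on $\psi$ and on the monitors. This fixes $N$ and $\sigma$ and leaves the other episodes independent.

**Step 1: validity.** At $\phi^\star$, each $Z_{h,I}$ has mean zero and second moment $O(|I|^2)$. Terms with the same layer and scale are independent. Hence $\mathbb E[W^2]=O(H^2\iota^2N\tau/R^4)\le N/T$. Since $1/(1-Z/2)\le1+W/2+W^2/2$, condition (a) holds.

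**Step 2: power.** For any $\phi$, let
$$D^2=\sum_{h,I}\Big(\mathbb E\sum_{i\in I}(\ell'_{h,i}+\ell''_{h,i})\Big)^2.$$
The variances cancel in $Z_{h,I}$, so $\mathbb E[W]\ge(D^2-4H\iota\sigma)/R^2$.

By Hoeffding's inequality, with probability at least $1-T^{-3}$ the vector of interval sums is within Euclidean distance $\sqrt{8H\iota^2\tau}\le R/4$ of its mean. On this event, $Z=W$ if $D\le3R/4$, and $Z\ge3/16$ otherwise. Since $W\le T$ always, in both cases
$$\mathbb E[Z]\ge\frac{\min\{D^2,R^2\}}{6R^2}-\frac{4H\iota\sigma}{R^2}-\frac1T.$$
Remove the conditioning and put $\Gamma=\mathbb E\,\mathbb E_\rho\min\{D^2,R^2\}$. Using $1-F\ge Z/2-2N/T$,
$$\Gamma\le12R^2\,\mathbb E[1-\mathbb E_\rho F]+30R^2\,\mathbb E[N]/T+24H\iota\,\mathbb E[\sigma].\tag{4}$$

**Step 3: localization.** Call a triple *clean* if its three models agree. Let $e_i(\psi)=\Delta+\sum_h|\mathcal E_h^M(\psi,\psi)|$ if triple $i$ is clean with model $M$, and let $e_i(\psi)=1$ otherwise. Put $E_m(\psi)=\sum_{i\le m}e_i(\psi)$.

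By Assumption 2, $X\le3E_{\tau'}(\psi)$. Optional stopping for the monitors gives $\mathbb E[X\mid\psi]\le3(3R+1)+3\mathbb E[\sigma\mid\psi]$.

Let $m^\star$ be the first $m\le\tau'$ with $\mathbb E_\psi\min\{E_m,R\}\ge R/4$, or $\tau'$ if there is none. Put $\alpha=\mathbb E_\psi\min\{E_{m^\star},R\}$. Then $\alpha\le R/4+H+1\le R/2$, and
$$\mathbb E[X]\le48\alpha+3\mathbb E[\sigma],\qquad1\le m^\star/\tau'+4\alpha/R.\tag{5}$$

Let $n(\psi)$ be the largest $m\le m^\star$ with $E_m(\psi)\le R$. By Hoeffding's inequality, the call plays at least $n(\psi)$ triples with probability at least $2/3$, given $\psi$. By Markov's inequality, $n(\psi)=m^\star$ with probability at least $1/2$. Let $\sigma^\star$ be the number of switches in the first $m^\star$ triples. It follows that
$$m^\star\le\mathbb E[N],\qquad\sigma^\star\le3\mathbb E[\sigma].\tag{6}$$

**Step 4: decoupling.** The clean triples among the first $m^\star$ form at most $\sigma^\star+1$ stretches. Stretch $k$ has a constant model $M^k$. Let $n_k(\psi)$ be its number of triples up to $n(\psi)$, and put
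$$z_{k,h}(\psi,\phi)=n_k(\psi)\,|\mathcal E_h^{M^k}(\psi,\phi)|.$$
Since $\min\{E_{m^\star},R\}\le2E_{n(\psi)}$,
$$\alpha\le2\Delta m^\star+2\sigma^\star+2\sum_{k,h}\mathbb E_\psi z_{k,h}(\psi,\psi).\tag{7}$$

Any $n$ consecutive integers contain a dyadic interval of length at least $n/4$. So $4D^2\ge\sum_{k,h}z_{k,h}(\psi,\phi)^2$ whenever $n(\psi)$ triples are played. Also $\sum_{k,h}z_{k,h}(\psi,\psi)\le R$. Hence
$$6\Gamma\ge\sum_{k,h}\mathbb E_{\psi,\phi}\min\{z_{k,h}(\psi,\phi)^2,\ z_{k,h}(\psi,\psi)^2\}.$$

For $0\le j\le\log_2R$, let $p_{k,h,j}$ be the $\rho$-mass of $\{\psi:2^j\le z_{k,h}(\psi,\psi)<2^{j+1}\}$. Apply Lemma 7 to each such set and to the matrix $2^{-j}n_k(\psi)\widetilde{\mathcal E}^{M^k}_h(\psi,\phi)$. This gives $\sum_{k,h,j}4^jp_{k,h,j}^2\le48d\,\Gamma$. By Cauchy–Schwarz and AM–GM,
$$\sum_{k,h}\mathbb E_\psi z_{k,h}(\psi,\psi)\le H(\sigma^\star+1)+\sum_{k,h,j}2^{j+1}p_{k,h,j}\le2\lambda(\sigma^\star+1)+O(dH\iota\Gamma/\lambda).$$

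**Conclusion.** Substitute this in (7), and use (5), (6) and $1/\tau'\le1/\tau+\Delta/R$. The resulting term $16\lambda\alpha/R$ is absorbed on the left, because $\lambda/R\le2/c_0$. We obtain
$$\mathbb E[X]=O\Big(\Big(\Delta+\frac\lambda\tau\Big)\mathbb E[N]+\lambda\,\mathbb E[\sigma]+\frac{dH\iota\Gamma}\lambda\Big).$$
By (4), condition (b) holds with
$$B=\Theta(dH\iota R^2/\lambda),\qquad\beta=O(B/T+\lambda/\tau),\qquad\gamma=O(\lambda+dH\iota^2).$$
Condition (c) follows from $N\le3\tau'$.

Finally, $R^2/\lambda=O(R\sqrt S)$ and $\lambda T/\tau\le6\lambda S=O(HS+R\sqrt S)$. Since $R\sqrt S=O(H\iota S^{1/4}\sqrt T)$, Theorem 3 gives the result. ∎

### D.2 Adaptive adversaries

*Proof of Theorem 5(2).* Let $m=\lceil d\iota\rceil$ and $\Lambda=1+2H\sqrt m$. The algorithm works in phases.

In each phase, choose a surviving $\psi$ with the largest $V_\psi$. Play $\pi_\psi$ until the phase's length $n$ satisfies $\sum(V_\psi-r)\ge\Lambda\sqrt{n\iota}$. Then delete every $\phi$ with $|\sum\ell_h(\phi;o_t)|>\sqrt{n\iota}$ for some $h$.

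With probability $1-O(1/T)$, on all intervals these sums are within $\sqrt{n\iota}$ of the sums of their conditional means. On this event $\phi^\star$ survives, and a phase of length $n$ has regret at most $(\Lambda+2)\sqrt{n\iota}$.

Consider a period with a constant model $M$. Each completed phase inside it has a layer $h$ with $|\mathcal E_h^M(\psi,\psi)|\ge2\sqrt{m\iota/n}$. Suppose $m$ such phases share a layer, and put
$$A_{ik}=\sqrt{n_i/\iota}\;\widetilde{\mathcal E}^M_h(\psi_i,\psi_k).$$
Then $|A_{kk}|\ge2\sqrt m$, $\ |A_{ik}|\le2$ for $i<k$, and all entries have magnitude at most $\sqrt T$.

A maximum-volume basis of rows gives $A_{ik}=\langle p_i,q_k\rangle$ in $\mathbb R^d$, with $\|p_i\|_\infty\le1$ and $\|q_k\|_\infty\le\sqrt T$. Let $\Sigma_k=I/(dT)+\sum_{i<k}p_ip_i^\top$. Then $\|q_k\|^2_{\Sigma_k}\le4m$, so $\|p_k\|^2_{\Sigma_k^{-1}}\ge1$. The determinant at least doubles at each step, and hence $2^m\le(1+mdT)^d$. As there are at most $T$ phases, $m\le T$, and this contradicts $m\ge d\iota$.

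There are therefore at most $(S+1)(Hm+1)$ phases in total. Cauchy–Schwarz bounds the regret by $(\Lambda+2)\sqrt{\iota T(S+1)(Hm+1)}$. ∎

## E Omitted Details in Section 6

### E.1 Bellman rank one

*Proof of Theorem 6(1).* The standard pair of two-armed bandits has Bellman rank one and forces $\Omega(\sqrt T)$ regret. It remains to force $\Omega(S)$.

Take $K=8S$ actions and $H=2$, with second-layer states $x\in\{0,1\}^K$. For $k\in[K]$ and $\omega\in\{\pm1\}^K$, define $M_{k,\omega}$ as follows.

- Action $j$ at $s_1$ pays nothing. It leads to the state with $x_i=\mathbf 1\{\omega_i\ne\omega_j\}$ for $i\ne k$, and with $x_k$ a fair bit.
- Action $a$ at $x$ pays $x_k\mathbf 1\{a=k\}$.

For every $\omega$, the optimal $Q$-function is $f_k(s_1,\cdot)=1/2$ and $f_k(x,a)=x_k\mathbf 1\{a=k\}$. Let $\pi_k$ always play $k$. Then
$$\mathcal E_1(j,i)=\tfrac12\omega_j\omega_i\mathbf 1\{i\ne k\},\qquad\mathcal E_2(j,i)=-\tfrac12\mathbf 1\{j=k\}\mathbf 1\{i\ne k\}.$$
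Both matrices have rank one.

Draw $k$ uniformly, and draw a fresh uniform $\omega$ for each of the first $S$ episodes. After a first action $j\ne k$, the state is uniform subject to $x_j=0$. So until the learner takes action $k$, its observations do not depend on $k$ and its rewards are zero.

The learner thus takes action $k$ within $S$ episodes with probability at most $2S/K=1/4$. Its expected regret is at least $S/2-S/4$. ∎

### E.2 Reduction to a biased coin

Let $K\in[4T,8T]$ be a power of two, and let $v_1,\dots,v_K\in\{\pm1\}^K$ be orthogonal. For $k\in[K]$ and $\epsilon\le|\mu|\le1$, define $M_{k,\mu}$ as follows.

- Action $j$ at $s_1$ pays $\frac\epsilon2\mathbf 1\{j=k\}$. There are no other rewards.
- A coin $\zeta\in\{\pm1\}$ with mean $\mu$ is tossed. With probability $1/2$, the next state is $(0,\zeta)$. Otherwise it is $(m,\zeta v_k(m))$, with $m$ uniform in $[K]$.

The function $Q^\star$ depends only on $k$. For a next state $(m,y)$, let $\ell_1(i;o)=y$ if $m=0$, and $\ell_1(i;o)=-y\,v_i(m)$ otherwise. Let $\ell_2=0$. Then $\mathcal E_1(j,i)=\frac\mu2\mathbf 1\{i\ne k\}$, so Assumption 2 holds with $d=1$.

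**Lemma 11.** Suppose a randomized rule chooses biases $|\mu_t|\ge\epsilon$ from the past tosses and biases. If the law of the $T$ tosses is within total variation $1/4$ of uniform, then every learner has expected regret at least $\epsilon T/4$ for some $k$.

*Proof.* Draw $k$ uniformly. With fair tosses, the next states carry no information about $k$, so the learner ever plays $k$ at $s_1$ with probability at most $T/K\le1/4$. With the actual tosses, this probability is at most $1/2$. If it never does so, its regret is $\epsilon T/2$. ∎

*Proof of Theorem 6(2).* Use independent uniform biases $\pm\epsilon$ on blocks of length $\tau=\lceil T/S\rceil$. The chi-square divergence of the tosses from uniform satisfies
$$1+\chi^2\le\Big(\frac{(1+\epsilon^2)^\tau+(1-\epsilon^2)^\tau}2\Big)^S\le\exp(S\tau^2\epsilon^4/2).$$
For $\epsilon=S^{1/4}/(2\sqrt T)$, the right side is at most $e^{1/8}$. The total variation is then below $1/4$, and Lemma 11 gives $\Omega(S^{1/4}\sqrt T)$.

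For $\Omega(S)$, take $\epsilon=1$ and a fresh sign in each of the first $S$ episodes. Those tosses are exactly fair, so Lemma 11 applies with horizon $S$. ∎

### E.3 Hiding the bias with feedback

*Proof of Theorem 6(3).* As in Aumann and Maschler (1995), we describe the adversary through an observer's posterior.

Let $\nu$ be the conditional law of the current bias given the past tosses. If $\nu$ has mean zero, the next toss $\zeta$ is fair, and the posterior becomes $(1+\mu\zeta)\,\nu(d\mu)$. By a maximal coupling, the adversary can move from this posterior to any law determined by the tosses. Its conditional probability of switching is the total variation distance between the two.

We construct a sequence of mean-zero laws by normalizing finite atomic measures. Set
$$\iota_0=20\log(2T),\qquad\theta=\frac1{20\,\iota_0^{3/2}},\qquad\epsilon=\theta\sqrt{\frac S{100\,\iota_0T}}.$$
Let $2^J$ be the largest power of two not exceeding $\theta^2/\epsilon^2$, so that $J\le\iota_0$. Put $\mu^{(j)}=\theta2^{-j/2}$, which lies in $[\epsilon,1]$ for $0\le j\le J$.

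**Construction.** Work in blocks of $2^J$ tosses. Each block starts with two *base* atoms of mass $1/2$ at $\pm\epsilon$. After toss $t<2^J$ of the block, let $2^j$ be the largest power of two dividing $t$, and proceed as follows.

1. Multiply the mass of each atom $\mu$ by $1+\mu\zeta_t$.
2. Delete the non-base atoms of levels below $j$.
3. Let $E$ be the first moment of the remaining measure. Add a level-$j$ atom of mass $|E|/\mu^{(j)}$ at $-\mathrm{sign}(E)\,\mu^{(j)}$.

The first moment is zero before every toss. A level-$j$ atom lives for $2^j$ tosses. The atoms remaining after step 2 are exactly those present after the update at time $t-2^j$, when their first moment was zero.

Abandon the construction, freezing the bias, as soon as some interval of $n$ tosses has sum exceeding $\sqrt{n\iota_0}$ in magnitude. The tosses are fair until then, so this has probability at most $0.01$.

**The added atoms are light.** Consider $n$ consecutive tosses in the life of an atom at $\mu$, so that $|\mu|\sqrt n\le\theta$. Before abandonment,
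$$\Big|\log\prod(1+\mu\zeta_t)\Big|\le|\mu|\sqrt{n\iota_0}+\mu^2n\le2|\mu|\sqrt{n\iota_0}\le0.1.$$
The product is thus within $3|\mu|\sqrt{n\iota_0}$ of $1$. Every atom keeps between $0.9$ and $1.2$ times its initial mass.

Define an atom's *energy* as its initial mass times $\mu^2$. Let $\mathcal V$ be the total energy after step 2. Then $|E|\le3.6\sqrt{2^j\iota_0}\,\mathcal V$, so the new atom has energy
$$|E|\,\mu^{(j)}\le3.6\,\theta\sqrt{\iota_0}\,\mathcal V\le\frac{\mathcal V}{5\iota_0}.$$
The non-base atoms form a stack of height at most $J$, and the base has energy $\epsilon^2$. The total energy is therefore at most $(1+1/(5\iota_0))^J\epsilon^2\le2\epsilon^2$. Hence a level-$j$ atom has initial mass at most $2^{j+1}\epsilon^2/\theta^2$.

**Counting switches.** The base always has total mass at least $0.9$. So adding and later deleting an atom costs at most $2.5$ times its initial mass in total variation. At most $T/2^j$ atoms of level $j$ are created, and each new block costs at most one switch. The expected number of switches is at most
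$$\frac{5JT\epsilon^2}{\theta^2}+\frac T{2^J}\le\frac{7\iota_0T\epsilon^2}{\theta^2}=0.07\,S.$$

Also abandon the construction if it calls for an $(S+1)$-st switch. By Markov's inequality, this has probability at most $0.07$.

The resulting adversary makes at most $S$ switches and always uses $|\mu_t|\ge\epsilon$. Its tosses are within total variation $0.08$ of uniform. Lemma 11 gives expected regret at least $\epsilon T/4=\Omega(\sqrt{ST}/\log^2T)$. ∎
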